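# Hidden Randomness Saves Polynomially Many Parallel Sampling Rounds for Gaussian Free Fields in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel sampler reveals a batch of positions in each round, draws their values independently from exact singleton conditionals, and never revises them. We show that hiding a random schedule lowers the exponent of the required number of rounds on a standard Markov random field. Fix a total variation tolerance and consider the zero-boundary Gaussian free field on a box of $n$ sites in $\mathbb Z^d$. For every $d\ge4$, up to logarithmic factors, the optimal number of rounds is $n^{(d-2)/(2d-2)}$ for deterministic adaptive policies and $n^{(d-2)/(3d-4)}$ for randomized adaptive policies. We also determine the whole tradeoff between rounds and scheduling entropy. For $d=3$, the deterministic exponent is $1/4$, and the randomized exponent lies between $1/6$ and $1/5$. Beyond lattices, every Gaussian vector with nonnegative partial correlations can be sampled in $n^{1/3}$ randomized rounds, up to factors polylogarithmic in $n$ and the condition number. This exponent is optimal for the class, whose worst-case deterministic exponent is $1/2$. The converses identify the covariance lost by a schedule with a sum over random-walk paths.

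**Keywords:** parallel sampling, Gaussian free field, randomized scheduling, adaptive policies, random walks.

## 1 Introduction

Values drawn in the same round of a parallel sampler lose their mutual dependence. If the schedule is random and is discarded afterwards, these losses are averaged, and the returned law can be more accurate than that of any deterministic policy. Anonymous (2026) prove this for reversible Markov chains. On their fixed-error family the KL gain is of order $\log n$, and a deterministic sampler overtakes it with one extra round. Can hidden randomness save *many* rounds on a natural Markov target? How widely does the saving extend, and how much randomness does it consume?

We study these questions for Gaussian Markov fields. The target is known, its singleton conditionals are exact, and accuracy is a fixed total variation tolerance on the returned law. Every lower bound allows the policy to adapt to sampled values. Rates in this section omit logarithmic factors.

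**Does hidden randomness save rounds?** On the free field in any dimension $d\ge3$, it saves a polynomial factor (Theorem 1). For $d\ge4$ we determine both optimal exponents. In four dimensions, for example, $n^{1/3}$ deterministic rounds become $n^{1/4}$ randomized rounds. The sampler reveals randomly jittered grids from coarse to fine. For $d=3$ we prove the separation but do not determine the randomized exponent.

**How widely does the saving extend?** A Gaussian vector is *attractive* if its partial correlations are nonnegative. Every such vector with polynomially bounded condition number can be sampled in $n^{1/3}$ randomized rounds (Theorem 2). No assumption on the interaction graph or on correlation decay is needed. Some attractive targets require $n^{1/3}$ randomized rounds, and some require $n^{1/2}$ deterministic rounds.

**How much randomness is consumed?** For $d\ge4$, a seed of entropy $h$ divides the effective size of the problem by $1+h$, until the randomized optimum is reached. Reaching it takes polynomially many nats, about one per round.

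| Target | Deterministic exponent | Randomized exponent |
|---|---|---|
| Free field, $d=3$ | $1/4$ | between $1/6$ and $1/5$ |
| Free field, $d\ge4$ | $\frac{d-2}{2d-2}$ | $\frac{d-2}{3d-4}$ |
| Worst attractive Gaussian, polynomial condition number | $1/2$ | $1/3$ |

The converses rest on one observation. Label each site by the round that reveals it. The lost covariance is then exactly the weight of the paths whose first and last visits to their smallest label occur at different sites. A reflection argument shows that every labeling by $R$ rounds leaves many such paths. This statement does not mention sampled values, so it covers adaptive and randomized policies.

Section 3 states the results. Sections 4 and 5 explain the mechanisms, and Appendices B–D contain the proofs.

## 2 Related work

For a deterministic adaptive policy, forward KL equals accumulated conditional total correlation (Ben-Hamu et al., 2025). Wen, Liang, Lu and Lin (2026) use this identity to determine deterministic depths for several families. Wen, Liang and Lu (2026) obtain polynomial deterministic depths on broadcast trees, using sparse-to-dense schedules. They also report work by Chen and Yeh on separator-based sampling of Gaussian lattice fields, which we know only through that description. For random orders, Lavenant and Zanella (2025) and Chen et al. (2026) bound output error by the average error of a schedule. Such bounds cannot beat the deterministic optimum.

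Three papers analyze the returned mixture itself. Anonymous (2026) treat Markov chains. Li et al. (2026) prove large accuracy gaps at fixed depth for specially built mixtures, and ask what happens when the depth grows with the dimension. Wu (2026) separates $\Theta(\log^2 n)$ deterministic rounds from $\Theta(\log\log n)$ randomized rounds on balanced binary strings. We know of no earlier determination of two different polynomial exponents for the full adaptive classes.

From Anonymous (2026) we take the comparison of two independent schedules, the use of a quadratic statistic with nonnegative drift, and the composition of affinities along a policy tree. Walk and loop expansions are classical (Brydges et al., 1982; Lawler and Limic, 2010). So are the second-moment method for mixtures (Ingster and Suslina, 2003) and soft covering (Han and Verdú, 1993). Coarse-to-fine orders appear in dilated unmasking (Luxembourg et al., 2025) and sparse Cholesky factorization (Schäfer et al., 2021). The new steps are the path count for arbitrary labelings, the one-round mixture bound, and the schedules that keep this bound valid under strong dependence. Samplers that verify or reject proposals (Anari et al., 2024) use a different interface.

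## 3 Setup and main results

Let $P=N(0,G)$ be a nondegenerate Gaussian law on $\mathbb R^V$, with $|V|=n$. Given the revealed set $A$ and its values, a policy chooses a batch $B\subseteq V\setminus A$. Each $X_j$, $j\in B$, is drawn independently from $P(X_j\mid X_A=x_A)$ and is final. The choice of $B$ may depend measurably on the history and on a seed independent of the oracle's draws. Every run must finish within $R$ rounds; we pad with empty batches. The returned law $Q$ is averaged over the seed.

Let $R_\varepsilon(h)$ be the least $R$ for which some policy with seed entropy at most $h$ nats has $\mathrm{TV}(P,Q)\le\varepsilon$. Thus $h=0$ gives the deterministic adaptive class. The value $h=\infty$ allows any seed.

The target is attractive when $G^{-1}$ has nonpositive off-diagonal entries. After rescaling coordinates,
$$G^{-1}=I-K,$$
where $K$ is symmetric and entrywise nonnegative, with zero diagonal. Put $\kappa=\max_iG(i,i)$ in this scaling. It is the largest ratio of a marginal variance to the variance given all other sites, and is at most the condition number of the original covariance.

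### 3.1 Round exponents of the free field

Take $V=\{1,\dots,N-1\}^d$, and let $K(x,y)=(1-\mu)/(2d)$ for nearest neighbors and zero otherwise. Here $\mu\in[0,1/2]$ is a mass parameter, and $\mu=0$ is the usual zero-boundary free field. Define
$$\alpha=\frac{d-2}{2d-2},\qquad \beta=\frac{d-2}{3d-4},\qquad r_d(n)=\begin{cases}n^{\beta},&d\ge5,\\ (n/\log n)^{\beta},&d=4,\\ n^{1/6},&d=3.\end{cases}$$

**Theorem 1 (Lattice frontier).** *Fix $d\ge3$ and $\varepsilon\in(0,1)$. There are $c,C>0$ such that, for $\mu=0$, all large $N$, and every $h\in[0,\infty]$,*
$$c\max\Big\{\Big(\frac{n}{(1+h)\log n}\Big)^{\alpha},\,r_d(n)\Big\}\le R_\varepsilon(h)\le C(\log n)^7\max\Big\{\Big(\frac n{1+h}\Big)^{\alpha},\,n^{\beta}\Big\}.$$
*The upper bound holds for every $\mu\in[0,1/2]$, using schedules that ignore sampled values. For $d=3$ and $\mu=n^{-2/5}$, one also has $R_\varepsilon(\infty)\ge cn^{1/5}$.*

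For $d\ge4$ the bounds match up to logarithms at every entropy budget. For $d=3$, the last assertion shows that $1/5$ is the best exponent valid for all masses.

### 3.2 The frontier for attractive Gaussians

**Theorem 2 (Cube-root sampling).** *Fix $\varepsilon\in(0,1)$ and put*
$$r(n,h)=\max\big\{\sqrt{n/(1+h)},\,n^{1/3}\big\}.$$
*Every attractive Gaussian target satisfies, for all $h\in[0,\infty]$,*
$$R_\varepsilon(h)\le C_\varepsilon\log^6(2n\kappa)\,r(n,h),$$
*using schedules that ignore sampled values. For every $n$ and $h$, some attractive target with $\kappa\le2$ has $R_\varepsilon(h)\ge c_\varepsilon r(n,h)$.*

### 3.3 Finite alphabets

Divide $[-n,n)$ into intervals of length $n^{-3}$, and use one further symbol for all other values. Replace each coordinate of the lattice field by its symbol.

**Corollary 3 (Quantized fields).** *Theorem 1 also holds for this target on $2n^4+1$ symbols, sampled from its own exact singleton conditionals.*

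The quantized field need not be exactly Markov.

## 4 The value of scheduling randomness

Let $G_A$ be the conditional covariance given $X_A$, extended by zero on $A$. It does not depend on the revealed values. Let $m=\mathbb E_P[X\mid X_A=x_A]$. For a batch $B$, put
$$\Sigma=G_A(B,B),\qquad D=\operatorname{diag}\Sigma,\qquad H=G_A(V,B)\,\Sigma^{-1}.$$
The innovation $\xi=x_B-m_B$ has law $N(0,\Sigma)$ under the target and $N(0,D)$ under the sampler. In both cases
$$m\longmapsto m+H\xi,\qquad G_A-G_{A\cup B}=H\Sigma H^\top.\tag{1}$$
A subscript $r$ denotes these objects in round $r$.

### 4.1 Achieving the randomized rate

Fix $A$, and let $\rho$ be the conditional correlation matrix on $V\setminus A$. Call $B$ *$\theta$-weak* if $\sum_{j\in B\setminus\{i\}}\rho(i,j)\le\theta$ for every $i\in B$. Call a random batch *$(\theta,b)$-diffuse* if it is always $\theta$-weak, has at most $b$ sites, and lies in a fixed set $U$ such that, for some $p$ and all $i,j\in U$,
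$$\Pr(i\in B)\le p,\qquad \Pr(i,j\in B)\le p^2\ \ (i\ne j),\qquad p\sum_{a\in U}\rho(i,a)\le\theta.\tag{2}$$
Write $P_A$ for the conditional target. Let $Q_{A,B}$ draw $B$ independently and then draw all remaining sites from their exact joint conditional.

**Lemma 4 (One hidden batch).** *Let the target be attractive and $\theta\le1/8$.*

(a) *If $B$ is $\theta$-weak, then $\log(1+\chi^2(Q_{A,B}\|P_A))\le2\theta^2|B|$.*

(b) *If $B$ is $(\theta,b)$-diffuse and $\theta^2b\le1$, then $\mathrm{TV}(P_A,\mathbb E\,Q_{A,B})\le4\theta^2\sqrt b$.*

Hiding the batch therefore improves the error bound from $\theta\sqrt b$ to $\theta^2\sqrt b$. Our schedules finish in about $1/\theta$ rounds. For general attractive targets, $b$ is about $n\theta$. On the lattice, earlier reveals screen long-range dependence, and only batches with at most about $n\theta^{d/(d-2)}$ sites incur appreciable error.

### 4.2 What every schedule loses

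Give a path the product of the entries of $K$ along its edges. Then $G_A(x,y)$ is the total weight of paths from $x$ to $y$ that avoid $A$. Splitting at the first visit to $B$ shows that $H(x,i)$ is the weight of paths from $x$ that avoid $A$ and end on first reaching $B$, at $i$. Hence $H(x,i)\Sigma(i,j)H(y,j)$ counts paths from $x$ to $y$ that avoid $A$, first visit $B$ at $i$, and last visit $B$ at $j$.

An ordered partition $S=(B_1,\dots,B_R)$ labels each site by its round. Call a path *tied* if its first and last visits to its smallest label occur at different sites. Then
$$\Delta_S:=\sum_rH_r(\Sigma_r-D_r)H_r^\top\quad\text{satisfies}\quad\Delta_S(x,y)=\text{weight of tied paths from $x$ to $y$}.\tag{3}$$
For distinct $i,j\in B_r$, let $Y_r(i,j)$ be the weight of paths from $i$ to $j$ whose interior sites all have labels greater than $r$. Put $Y_r(i,i)=0$. The Schur complement formula gives $\Sigma_r^{-1}(i,j)=-Y_r(i,j)$ for $i\ne j$. Define
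$$\Psi_S=\sum_r\|Y_r\|_F^2.$$

**Lemma 5 (Unavoidable ties).** *There are $c_0,C_0,c>0$, depending only on $d\ge3$, with the following property. Let an integer $\tau$ satisfy $C_0R^{2/(d-2)}\le\tau\le c_0N^2$ and $\mu\tau\le1$. Put $W(x,y)=\mathbf 1\{\|x-y\|_\infty\le24\sqrt\tau\}$. Every ordered partition of the lattice box into $R$ batches has*
$$\operatorname{tr}(W\Delta_S)\ge\frac{cn\tau}{R},\qquad \Psi_S\ge\frac{cn\tau^{-d/2}}{R\log n}.$$

The reason is that two independent walks from one site have equal smallest labels with probability at least $1/R$. In dimension $d\ge3$, long walks rarely achieve this by meeting at a late time.

### 4.3 The randomized lower bound

The matrix $\Delta_S$ shifts a quadratic statistic of the output. The next bound needs no information about the seed.

**Proposition 6 (Quadratic witness).** *Let the target be attractive, and let $W$ be symmetric and entrywise nonnegative. Suppose $\operatorname{tr}(W\Delta_S)\ge\delta>0$ for every ordered partition into $R$ batches. Then every randomized adaptive $R$-round policy satisfies*
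$$\mathrm{TV}(P,Q)\ge1-48\kappa\,\frac{\operatorname{tr}(WGWG)}{\delta^2}.$$

## 5 The amount of scheduling randomness

### 5.1 A lower bound from affinity

Each deterministic policy overlaps the target by an amount exponentially small in $\min_S\Psi_S$. An accurate mixture therefore needs exponentially many components.

**Proposition 7 (Entropy requirement).** *Let the target be attractive, and suppose $\Psi_S\ge\psi$ for every ordered partition into $R$ batches. If $R_\varepsilon(h)\le R$, then $\psi\le C_\varepsilon\kappa^2(1+h)$.*

### 5.2 The entropy–round tradeoff

Conversely, a random schedule can be replaced by a finite library of its samples.

**Proposition 8 (Finite libraries).** *Consider a random sequence of $R$ disjoint batches, chosen independently of sampled values, that covers $V$ with probability at least $1-\varepsilon/3$. Suppose that, given any earlier batches, the batch $B$ of round $r$ satisfies*
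$$\mathrm{TV}(P_A,\mathbb E\,Q_{A,B})\le e_r,\qquad \log(1+\chi^2(Q_{A,B}\|P_A))\le z_r\quad\text{almost surely}.$$
*If $\sum_re_r\le\varepsilon/3$ and $\sum_rz_r\le\varepsilon^2(1+h)/9$, then $R_\varepsilon(h)\le R+1$, by a policy that ignores sampled values.*

Up to logarithms, our lattice schedule has $(\sum e_r)^2\lesssim nR^{-1/\beta}$ and $\sum z_r\lesssim nR^{-1/\alpha}$. These are the two branches of Theorem 1. Since $1/\beta=1/\alpha+1$, hiding the schedule gains one power of the round budget.

## 6 Discussion

For the free field with $d\ge4$, hidden randomness saves a polynomial factor in rounds, while adapting to sampled values saves at most logarithmic factors.

The massless three-dimensional randomized exponent remains open. There the variance of our witness is dominated by the longest wavelengths, which weakens the lower bound to $n^{1/6}$. Our mixture bounds concern total variation and exact conditionals. The unrestricted random schedules are explicit, whereas the finite libraries come from an existence argument. We do not prove Theorem 2 for Ising ferromagnets.

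## A Proof roadmap and conventions

Appendix B proves the upper bounds, Appendix C the converses, and Appendix D the quantized version. Constants $c,C$ may change between lines and depend only on $\varepsilon$ and, on the lattice, on $d$. Lattice distances $|x-y|$ use the maximum norm.

Since $K$ is nonnegative and $I-K$ is positive definite, Perron–Frobenius gives $\|K\|_{\rm op}<1$. This justifies the path expansion and gives
$$0\le G_A\le G\ \text{ entrywise},\qquad I\preceq D\preceq\kappa I,\qquad \Sigma\succeq\tfrac12I.\tag{4}$$
The entries of $G_A$ decrease as $A$ grows.

For simple random walk $(Z_t)$ on $\mathbb Z^d$, $d\ge3$, we use two standard bounds (Lawler and Limic, 2010, Chapters 2 and 4):
$$\Pr\nolimits_x(Z_t=y)\le Ct^{-d/2}\ \ (t\ge1),\qquad \sum_{t\ge0}\Pr\nolimits_x(Z_t=y)\le C(1+|x-y|)^{2-d}.\tag{5}$$
The second also bounds $G(x,y)$, so $\kappa\le C$ on the lattice.

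## B The constructions

### B.1 Proof of Lemma 4

Center and rescale so that $P_A=N(0,\rho)$. Write $\rho(B,B)=I+E$. The matrix $E$ is nonnegative, has zero diagonal, and has row sums at most $\theta$. By (1), $Q_{A,B}$ has covariance $\rho+\rho J\rho$, where
$$J=-E(I+E)^{-2}$$
is extended by zero outside $B\times B$. After whitening, the two laws are $N(0,I)$ and $N(0,I+M)$, with $M=\rho^{1/2}J\rho^{1/2}$. The nonzero eigenvalues of $M$ are those of $-E(I+E)^{-1}$. For $|B|\le b$, therefore,
$$\|M\|_{\rm op}\le2\theta,\qquad\|M\|_F^2\le2\theta^2b.$$

Let $B'$ be a second such batch. Gaussian integration gives
$$\zeta:=\log\int\frac{dQ_{A,B}}{dP_A}\frac{dQ_{A,B'}}{dP_A}\,dP_A=-\tfrac12\log\det(I-MM').$$
Expand the logarithm. For $k\ge2$ we have $|\operatorname{tr}(MM')^k|\le\|MM'\|_F^2\|MM'\|_{\rm op}^{k-2}$, so
$$|\zeta|\le\tfrac12|\operatorname{tr}MM'|+8\theta^4b\le2\theta^2b.\tag{6}$$
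Taking $B'=B$ and $b=|B|$ proves (a).

For (b), let $B,B'$ be independent copies. Entrywise, $|J|\le\sum_{k\ge1}kE^k$. Thus the rows of $|J|$ sum to at most $2\theta$. Its diagonal entries are at most $3\theta^2$, because $E$ has zero diagonal. For $i,j\in U$, condition (2) gives
$$(\rho\,\mathbb E|J'|\,\rho)(i,j)\le2\theta p^2\sum_{a,a'\in U}\rho(i,a)\rho(a',j)+3\theta^2p\sum_{a\in U}\rho(i,a)\rho(a,j)\le5\theta^3.$$
Since $\operatorname{tr}MM'=\operatorname{tr}(J\rho J'\rho)$, we obtain $\mathbb E|\operatorname{tr}MM'|\le2\theta b\cdot5\theta^3$. By (6), $\mathbb E|\zeta|\le13\theta^4b$ and $\zeta\le2$. Hence
$$\chi^2(\mathbb E\,Q_{A,B}\|P_A)=\mathbb E e^\zeta-1\le4\,\mathbb E|\zeta|\le52\theta^4b.$$
The inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ finishes the proof. ∎

### B.2 Proof of Proposition 8

For a realized batch sequence $S$, let $Q_S^+$ run its $R$ rounds and then complete from the exact joint conditional. Compare the sampler that switches to exact completion after round $r$ with the one that switches after round $r-1$. They share the first $r-1$ rounds, and given that history their distance is at most $e_r$. Therefore
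$$\mathrm{TV}(P,\mathbb E Q_S^+)\le\sum_re_r\le\varepsilon/3.$$
The legal sampler instead reveals all leftover sites in round $R+1$. This changes nothing when $S$ covers $V$, so it adds at most $\varepsilon/3$. The case $h=\infty$ follows.

For fixed $S$, the innovations are independent under both $P$ and $Q_S^+$. Hence $\chi^2(Q_S^+\|P)\le e^z-1$, where $z=\sum_rz_r$. Draw $q=\lfloor e^h\rfloor$ independent sequences $S_1,\dots,S_q$. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{TV}\Big(\frac1q\sum_jQ^+_{S_j},\,\mathbb E Q_S^+\Big)\le\frac12\sqrt{\frac{e^z-1}{q}}.$$
Put $\gamma=\varepsilon^2/9$. Using $e^z-1\le ze^z$ and $q\ge e^h/2$,
$$\frac{e^z-1}{q}\le2\gamma(1+h)e^{(1-h)/2}\le4\gamma.$$
So the expected distance is at most $\varepsilon/3$. The expected fraction of library members that fail to cover $V$ is also at most $\varepsilon/3$. Some library thus has total error at most $\varepsilon$, and choosing a member uniformly uses entropy $\log q\le h$. ∎

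### B.3 The upper bound in Theorem 2

Fix $\theta\le1/8$, and put $L=\log(2n\kappa)$ and $b=1+4\theta n$. We use one phase for each $v=2^{\lceil\log_2\kappa\rceil},\dots,2,1$. A phase starts with all conditional variances at most $v$ and aims to empty
$$T=\{i:G_A(i,i)>v/2\}.$$
This set shrinks as $A$ grows. By (4), emptying it at $v=1$ reveals every site.

**Choosing a batch.** For $i\in T$ define
$$s_i=\frac1v\sum_{j\in T}G_A(i,j)\in(1/2,n],\qquad\Phi=\sum_{i\in T}s_i\le n^2.$$
The values $s_i$ fall into at most $L_0=\lceil\log_2n\rceil+1$ dyadic intervals $(s/2,s]$ with $s\ge1$. Choose one whose set of sites $U$ has $\sum_{i\in U}s_i\ge\Phi/L_0$. On $T$ we have $\rho\le2G_A/v$. With $p=\theta/(8s)$, therefore,
$$p\sum_{j\in U}\rho(i,j)\le\theta/4\qquad(i\in U).$$

Make each site of $U$ a candidate independently with probability $p$. If there are more than $b$ candidates, take $B=\varnothing$. Otherwise keep each candidate whose correlations with the other candidates sum to at most $\theta$. This batch is $(\theta,b)$-diffuse. Given that $i$ is a candidate, each of the two reasons for discarding it has probability at most $1/4$, by Markov's inequality. Hence $\Pr(i\in B)\ge p/2$.

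**Progress.** The quantity $v\Phi$ is the conditional variance of $\sum_{j\in T}X_j$. The covariance of this sum with $X_i$ is $vs_i$, and $\Sigma\preceq2vI$. By (1), revealing $B$ lowers $\Phi$ by at least $\frac12\sum_{i\in B}s_i^2$. Shrinking $T$ lowers it further, since covariances are nonnegative. The expected decrease is thus at least
$$\frac12\cdot\frac s2\cdot\frac p2\cdot\frac{\Phi}{L_0}=\frac{\theta\Phi}{64L_0}.$$

Let $L_1$ be the number of phases, and give each phase $\lceil64L_0\theta^{-1}\log(6n^2L_1/\varepsilon)\rceil$ rounds. Use empty batches once $T$ is empty. Since $\Phi>1/2$ whenever $T\ne\varnothing$, a phase fails with probability at most $\varepsilon/(3L_1)$. After a failure, all further batches are empty.

**Errors.** The total number of rounds is $R\le CL^3/\theta$. If $\theta^2b\le1$, Lemma 4 gives
$$\sum_re_r\le CL^3(\theta+\theta^{3/2}\sqrt n),\qquad\sum_rz_r\le CL^3(\theta+\theta^2n).$$
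Take $1/\theta=C'L^3r(n,h)$ with $C'$ large. Then $\theta^2b\le1$, and Proposition 8 applies. ∎

### B.4 The upper bound in Theorem 1

Put $L=\lceil\log n\rceil$ and, for a large constant $C'$,
$$k=\big\lceil C'L^6\max\{(n/(1+h))^\alpha,n^\beta\}\big\rceil.$$
For large $N$, we have $n^\beta\le k\le\sqrt n$.

**The schedule.** In stage $s$, tile $\mathbb Z^d$ by translates of $\{0,\dots,s-1\}^d$, and split the cubes into $2^d$ parity classes. A round picks one uniform site independently from every cube of one class. Its batch consists of the picks in $V\setminus A$. The stage treats every class $k$ times.

Start with the least power of two $s\ge N$, and halve $s$ after each stage. Stop after the first stage with $s^d\le k/(3L)$. That stage misses a given site with probability at most $n^{-3}$. There are $R\le CkL$ rounds in all.

In the first stage, $V$ lies in one cube. Each batch then has at most one site and is exact. Every later stage has $s^d\ge ck/L$.

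**Screening.** At the start of a later stage $s$, we claim that with probability at least $1-2n^{-4}$,
$$\max_x\Pr\nolimits_x(Z_0,\dots,Z_T\in V\setminus A)\le n^{-8},\tag{7}$$
where $T=20Lu$ and $u=\lceil C_1Ls^d/k\rceil$ for a large constant $C_1$. Note that $T\le CL^2s^d/k\le n$.

By (5), in $u$ steps the expected number of pairs of times at which the walk occupies the same site is at most $Cu$. Markov's inequality and Cauchy–Schwarz show that it visits at least $cu$ sites with probability at least $1/2$. Over $20L$ independent blocks, its range is smaller than $cu$ with probability at most $2^{-20L}\le n^{-13}$.

The picks of the previous stage miss a fixed set $F\subseteq V$ with probability at most $\exp(-k|F|/(2s)^d)$. For $|F|\ge cu$ this is at most $n^{-13}$. Averaged over the picks, the survival probability from any $x$ is therefore at most $2n^{-13}$. Markov's inequality and a union bound prove the claim.

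If (7) ever fails, use empty batches from then on. The schedule still covers $V$ with probability $1-o(1)$.

**The batches are diffuse.** Condition (7) persists as $A$ grows. By the Markov property, paths of length at least $T$ contribute at most $2Tn^{-8}$ to any row of $G_A$. In particular, every row sums to at most $2T$. Put $\ell=4\sqrt{TL}$. Azuma's inequality bounds the contribution of shorter paths and gives
$$G_A(x,y)\le3n^{-7}\qquad\text{when }|x-y|>\ell.\tag{8}$$
A positive mass only reduces path weights, so these estimates hold for every $\mu$.

By (4), $\rho\le G_A$. Around a site of the batch, the $j$th shell of cubes of its class contains $O(j^{d-1})$ picks, each at distance greater than $js$. By (5) and (8), its correlations with the rest of the batch sum to at most
$$C\sum_{1\le j\le\ell/s}j^{d-1}(js)^{2-d}+3n^{-6}\le C\ell^2s^{-d}+3n^{-6}.$$
Set $\theta=C_2L^3/k$, with $C_2$ large enough that $\theta$ bounds this quantity and also $\ell^2s^{-d}$. Then (2) holds with $U=V\setminus A$ and $p=s^{-d}$.

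**Errors.** If $\ell\le s$, the batch is $3n^{-6}$-weak by (8). Lemma 4(a) shows that all such rounds contribute $o(1)$ to both sums in Proposition 8.

If $\ell>s$, then $s^{d-2}>1/\theta$. The batch has at most $Cn/s^d\le b:=Cn\theta^{d/(d-2)}$ sites. The choice of $k$ gives $\theta^2b=Cn\theta^{1/\beta}\le1$. Since $R\le CL^4/\theta$, Lemma 4 yields
$$\sum_re_r\le CL^4\big(n\theta^{1/\beta}\big)^{1/2}+o(1),\qquad\sum_rz_r\le CL^4n\theta^{1/\alpha}+o(1).$$
Because $1/\beta>3$ and $1/\alpha>2$, the hypotheses of Proposition 8 hold. The bound $R\le CkL$ completes the proof. ∎

## C The converses

### C.1 Proof of Lemma 5

Fix an integer $t\in[\tau,2\tau)$. We first give each edge weight $1/(2d)$. Restoring the mass multiplies the weight of a path of length $8t$ by $(1-\mu)^{8t}\ge4^{-16}$.

**Paths with a central minimum.** Extend the labels $N$-periodically to $\mathbb Z^d$, with label zero wherever a coordinate is divisible by $N$. Start a walk uniformly in $\{0,\dots,N-1\}^d$. Modulo $N$, it is stationary and reversible.

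Let $a(x)$ be the probability, from $x$, that the smallest label on $[0,t]$ is at most the smallest label on $[t,2t]$. Time reversal gives $\mathbb E a(Z_0)\ge1/2$. Given $Z_{2t}$ modulo $N$, the two halves of a walk of length $4t$, read outward from the midpoint, are independent and identically distributed. So its smallest label is attained during $[t,3t]$ with probability at least $\mathbb E a(Z_0)^2\ge1/4$.

By Doob's inequality, the walk moves farther than $8\sqrt t$ from its start with probability at most $1/16$. For small $c_0$, it starts within $8\sqrt t$ of the complement of $V$ with probability at most $1/16$.

Call a path of length $4t$ *good* if it lies in $V$, stays within $8\sqrt t$ of its start, and attains its smallest label during $[t,3t]$. Summed over all starting sites, good paths have total weight $w\ge n/8$.

**Tied paths.** Group good paths by starting site and smallest label. There are at most $nR$ groups. By Cauchy–Schwarz, ordered pairs $(\gamma,\gamma')$ from a common group have total weight at least $w^2/(nR)$.

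Traverse $\gamma$ backward and then $\gamma'$ forward. The result is tied unless the two paths make their last visits to the smallest label at the same site. In that case, $\gamma'$ visits a site determined by $\gamma$ during $[t,4t]$. For fixed $\gamma$, such paths $\gamma'$ have weight at most $Ct^{1-d/2}$ by (5). For large $C_0$, the remaining weight is at least
$$w\Big(\frac{w}{nR}-Ct^{1-d/2}\Big)\ge\frac{cn}{R}.$$
The endpoints are within $16\sqrt t\le24\sqrt\tau$ of each other. Different triples $(t,\gamma,\gamma')$ give different paths. Summing over $t$ and using (3) proves the first bound.

**Split loops.** Call a rooted closed path *split* if its smallest label occurs at two or more different sites. Now group good paths by both endpoints and smallest label. There are at most $Cnt^{d/2}R$ groups.

A pair from a common group forms a closed path of length $8t$. If this loop is not split, then $\gamma'$ visits the unique minimizing site of $\gamma$ during $[t,3t]$ and ends at the endpoint of $\gamma$. For fixed $\gamma$, this has weight at most $Ct^{1-d}$, by two applications of (5). Split loops of length $8t$ therefore have weight at least
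$$w\Big(\frac{w}{Cnt^{d/2}R}-Ct^{1-d}\Big)\ge\frac{cn\,t^{-d/2}}{R}.$$
Restore the mass and sum over $t$:
$$\sum_{\gamma\text{ split},\ |\gamma|\le16\tau}\frac{\mathrm{weight}(\gamma)}{|\gamma|}\ge\frac{cn\tau^{-d/2}}{R}.\tag{9}$$

**From loops to $\Psi_S$.** Consider a split loop with smallest label $r$. Call a visit to $B_r$ a *switch* if the cyclically preceding visit to $B_r$ was at another site. The number $q$ of switches satisfies $2\le q\le|\gamma|$. Weights are invariant under cyclic shifts. Hence summing $\mathrm{weight}/|\gamma|$ over all rooted loops equals summing $\mathrm{weight}/q$ over those rooted at a switch.

Let $\Theta$ be the diagonal matrix on $B_r$ with entries $1/\Sigma_r^{-1}(i,i)$. This entry is the variance of $X_i$ given all other sites with labels at most $r$. Equivalently, it is the weight of closed paths at $i$ that avoid those sites. Between consecutive switches, a loop makes one such closed path and then an excursion counted by $Y_r$. Loops rooted at a switch and having $q$ switches thus have total weight
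$$\operatorname{tr}(\Theta Y_r)^q=\operatorname{tr}\widetilde Y^q,\qquad\widetilde Y=\Theta^{1/2}Y_r\Theta^{1/2}.$$
The matrix $\widetilde Y$ is nonnegative, and $I-\widetilde Y=\Theta^{1/2}\Sigma_r^{-1}\Theta^{1/2}$ is positive definite. So $\|\widetilde Y\|_{\rm op}<1$, and for $q\ge2$,
$$\operatorname{tr}\widetilde Y^q\le\|\widetilde Y\|_F^2\le\kappa^2\|Y_r\|_F^2.$$
The left side of (9) is therefore at most $\kappa^2\Psi_S\sum_{q=2}^{16\tau}1/q\le C\Psi_S\log n$. ∎

### C.2 Proof of Proposition 6

Put $F(x)=x^\top Wx$ and $\sigma^2=\operatorname{tr}(WGWG)$. Under $P$, the statistic $F$ has mean $\operatorname{tr}(WG)$ and variance $2\sigma^2$.

Now run the sampler. Let $\mathcal F_r$ contain the seed and the first $r$ rounds. Let $m_r$ and $G_r$ be the target conditional mean and covariance after round $r$. Thus $m_0=0$, $m_R=X$, and $G_R=0$. Both $G_r$ and $\Gamma_r=H_rD_rH_r^\top$ are $\mathcal F_{r-1}$-measurable. Given $\mathcal F_{r-1}$, the increment $m_r-m_{r-1}$ has law $N(0,\Gamma_r)$.

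By (1) and (3), each $\Gamma_r$ is entrywise nonnegative, and the realized partition $S$ satisfies
$$\sum_r\Gamma_r=G-\Delta_S\le G\quad\text{entrywise}.\tag{10}$$
The variables $\eta_r=F(m_r)-F(m_{r-1})-\operatorname{tr}(W\Gamma_r)$ are martingale differences, and
$$F(X)\le\operatorname{tr}(WG)-\delta+\sum_r\eta_r.\tag{11}$$
Their conditional variances are
$$\mathbb E[\eta_r^2\mid\mathcal F_{r-1}]=4m_{r-1}^\top W\Gamma_rWm_{r-1}+2\operatorname{tr}(W\Gamma_rW\Gamma_r).$$
By (10), the second terms sum to at most $2\sigma^2$.

For the first terms, (1) and (4) give $\Gamma_r\preceq2\kappa(G_{r-1}-G_r)$. Put $a_r=\mathbb E[m_r^\top WG_rWm_r]$, so that $a_0=a_R=0$. Since $G_r$ is known before round $r$ is drawn,
$$\mathbb E\big[m_{r-1}^\top W(G_{r-1}-G_r)Wm_{r-1}\big]=a_{r-1}-a_r+\mathbb E\operatorname{tr}(WG_rW\Gamma_r).$$
The $a_r$ telescope. By (4) and (10), the traces sum to at most $\sigma^2$. Hence $\mathbb E(\sum_r\eta_r)^2\le(8\kappa+2)\sigma^2$.

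Consider the event $\{F\le\operatorname{tr}(WG)-\delta/2\}$. By Chebyshev's inequality, it has $P$-probability at most $8\sigma^2/\delta^2$. By (11), its complement has $Q$-probability at most $(32\kappa+8)\sigma^2/\delta^2$. Adding these and using $\kappa\ge1$ proves the claim. ∎

### C.3 Proof of Proposition 7

The affinity of two densities $f,g$ is $\int\sqrt{fg}$. In one round, let $\lambda_j$ be the eigenvalues of $D^{1/2}\Sigma^{-1}D^{1/2}$. By (4), they lie in $(0,2\kappa]$, and
$$\sum_j(\lambda_j-1)^2=\|D^{1/2}\Sigma^{-1}D^{1/2}-I\|_F^2\ge\|Y\|_F^2.$$
The affinity of $N(0,\Sigma)$ and $N(0,D)$ is therefore
$$\prod_j\Big(1-\frac{(\lambda_j-1)^2}{(\lambda_j+1)^2}\Big)^{1/4}\le\exp\Big(-\frac{\|Y\|_F^2}{36\kappa^2}\Big).$$

Fix the seed $\omega$ and replay the resulting deterministic policy on a point $x$. The densities of $P$ and $Q_\omega$ at $x$ are the products of their respective innovation densities along this replay. In each round, normalize the geometric mean of the two innovation densities. Running the same policy with these normalized kernels defines a probability law. The affinity of $P$ and $Q_\omega$ is the expectation, under this law, of the product of the one-round affinities. It is thus at most $e^{-\psi/(36\kappa^2)}$.

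We may assume $h<\infty$. Put $a=(1-\varepsilon)/2$. By Markov's inequality, seeds of probability less than $e^{-(1+h)/a}$ have total mass at most $a$. There are at most $e^{(1+h)/a}$ other seeds. Since $\min(f,g)\le\sqrt{fg}$,
$$2a\le1-\mathrm{TV}(P,Q)\le a+\exp\Big(\frac{1+h}{a}-\frac{\psi}{36\kappa^2}\Big).$$
Rearranging proves the proposition. ∎

### C.4 The lower bounds in Theorem 1

Let $R=R_\varepsilon(h)$ and $\mu=0$. If $R>cN^{d-2}$, the bounds hold because $(d-2)/d>\alpha>\beta$ and $r_d(n)\le n^\beta$. Otherwise, for small $c$, Lemma 5 applies with $\tau=\lceil C_0R^{2/(d-2)}\rceil$.

Its second estimate and Proposition 7 give
$$\frac{nR^{-1/\alpha}}{\log n}\le C(1+h),$$
which is the entropy-dependent bound.

For the other bound, put $\ell=\sqrt\tau$. Summing (5) over a ball gives $(WG)(x,y)\le C\ell^d(\ell+|x-y|)^{2-d}$. Hence
$$\operatorname{tr}(WGWG)\le\|WG\|_F^2\le Cn\ell^{d+4}f_d,\qquad f_d=\begin{cases}1,&d\ge5,\\ \log n,&d=4,\\ N/\ell,&d=3.\end{cases}$$
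Proposition 6 with $\delta=cn\ell^2/R$ now forces
$$n\le CR^2\ell^df_d\le CR^{1/\beta}f_d.$$
For $d\ge4$ this gives $R\ge cr_d(n)$. For $d=3$, we have $\ell\asymp R$, so $N^2\le CR^4$ and $R\ge cn^{1/6}$.

Finally take $d=3$, $\mu=n^{-2/5}$, and $\tau=\lfloor1/\mu\rfloor$. Either $R\ge cn^{1/5}$ already, or Lemma 5 applies. Since $\|G\|_{\rm op}\le1/\mu$,
$$\operatorname{tr}(WGWG)\le\mu^{-2}\|W\|_F^2\le Cn\tau^{7/2}.$$
Proposition 6 gives $n\le CR^2\tau^{3/2}$, and again $R\ge cn^{1/5}$. ∎

### C.5 The lower bound in Theorem 2

Let $R=\lfloor c\,r(n,h)\rfloor$ for a small $c$. We may assume $R\ge1$. Form $\lfloor n/b\rfloor$ disjoint blocks of size $b=2R\le n$. Set $K(i,j)=1/(2b)$ for distinct sites in a common block, and zero otherwise. Then $\|G\|_{\rm op}\le2$, so $\kappa\le2$.

Under any labeling by $R$ rounds, each block has at least $b^2/R-b=b$ ordered pairs of distinct sites with equal labels. There are thus at least $n/2$ such pairs in all. The edge joining such a pair is a tied path, and is also counted by $Y_r$. Therefore
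$$\Psi_S\ge\frac n{8b^2},\qquad\operatorname{tr}(K\Delta_S)\ge\frac n{8b^2},\qquad\operatorname{tr}(KGKG)\le4\|K\|_F^2\le\frac nb.$$
If $R_\varepsilon(h)\le R$, Proposition 7 gives $n\le Cb^2(1+h)$, and Proposition 6 with $W=K$ gives $n\le Cb^3$. Together they bound $R$ below by a fixed multiple of $r(n,h)$. This is a contradiction when $c$ is small. ∎

## D Proof of Corollary 3

A policy for the quantized field defines a Gaussian policy that reads values only through their symbols. The seed and round count are unchanged. Every policy that ignores values arises this way. It suffices to show that the two policies have errors differing by $O(1/n)$, uniformly over policies.

**Overflow.** By (10), $\mathbb E X_i^2\le\kappa$ under any Gaussian policy, and the same holds under $P$. Some coordinate leaves $[-n,n)$ with probability at most $\kappa/n$.

**Coupling the samplers.** On the lattice, $m_j$ is a linear combination of revealed values whose coefficients are hitting probabilities. They are nonnegative and sum to at most one. Given non-overflow symbols on $A$, the target law of $X_j$ is therefore a mixture of Gaussians with a common variance at least one and means within $n^{-3}$ of one another. Each discrete draw can be coupled to the symbol of the corresponding Gaussian draw with failure probability at most $n^{-3}$. The two output symbol laws differ by $O(1/n)$.

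**Quantization preserves the distance.** For a fixed seed, the schedule is constant on each quantization cell. On a non-overflow cell, each innovation has magnitude at most $2n$ and varies by at most $2n^{-3}$. The sampler's log-density thus varies by $O(1/n)$ on the cell. The same holds for the target, whose log-density is $-\frac12x^\top(I-K)x$ plus a constant. Bounds on density ratios within a cell survive averaging over the seed. Replacing both densities by their cell averages therefore changes total variation by $O(1/n)$.

Apply the upper bound of Theorem 1 at tolerance $\varepsilon/2$ and its lower bounds at tolerance $(1+\varepsilon)/2$. ∎
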